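# Sharp Limits on Matching a Patch Mixture Model with an Image Distribution

Claude

*Autonomous unpublished manuscript*

**Abstract.** The latent source model for patch-based segmentation assigns a mixture distribution to each image patch, without specifying how overlapping patches behave together. Its authors asked whether some distribution on whole images has these mixtures as its marginals, at least approximately. We determine how good an approximation can be guaranteed. We consider cubic patches of side $s$ in $D\ge2$ dimensions, modeled by Gaussian mixtures that have covariance $\sigma^2\mathbf I$, have mean intensities in $[0,1]$, and coincide wherever patches overlap. We measure agreement as one minus total variation distance, averaged over patches. The worst-case value of the best attainable agreement is exactly $s^{-(D-1)}$. For mixtures with at most $C$ components and a given noise level, it is, up to constants depending on $D$,

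$$\min\Big\{s,\ 1+\log C,\ 1+\frac{\kappa}{\log(3+\kappa)}\Big\}^{-(D-1)},\qquad \kappa=\frac{s^D}{\sigma^2}.$$

The same rate holds when all pixels share one mixture, provided that $C\ge s^{D+1}$ and $\kappa$ is at least a suitable constant times $\log s$.

## 1 Introduction

Patch-based methods segment or restore an image by examining small overlapping windows, and statistical accounts of these methods usually model one window at a time. Zoran and Weiss [11,12] found that Gaussian mixtures describe natural image patches well. Chen, Shah and Golland [3] analyzed nearest-neighbor and weighted majority voting segmentation under a latent source model that attaches a mixture to the patch at every pixel.

That analysis assumes training images that obey the model, although the model gives no joint law for overlapping patches. Chen et al. close by asking whether a joint distribution with the prescribed patch marginals exists and, failing that, whether one comes close. A good approximation would upgrade the model from patches to images, since any rule that labels a pixel from its patch would have nearly the same error probability under both.

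One requirement is evident: two patch distributions must coincide on the pixels they share. Vorob'ev [9] showed that such local consistency need not yield a joint distribution, and Rudin [7] studied the analogous failure for covariances. Over a finite alphabet, a locally stationary distribution on a box always extends along one axis, but in two or more dimensions it may not extend to the lattice [2,4,6]. These examples already rule out exact matching in general when the noise is small. The closest quantitative result we know is due to Wang and Navascués [10], who tile the plane with independent blocks at a random offset and thereby approximate the marginals on windows much smaller than a block. This leaves open how well the *whole* patch can be matched. It also leaves open the role of the number of mixture components, which governs the training set size in [3].

We settle both questions for cubic patches and total variation distance. Section 2 gives the exact worst-case value and the sharp rate in terms of patch size, number of components and noise. Section 3 constructs the models that attain this rate and treats priors shared by all pixels. The examples use random linear equations, a familiar way to defeat local consistency [8], and bound the agreement by counting jointly satisfiable constraints, as in [1]. The new ingredients are a multiscale arrangement of the equations, which needs only exponentially many components in the patch *side*, and an entropy argument showing that this number is necessary. Complete proofs are in the supplementary material at the end.

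## 2 Patch Marginals and a Sharp Approximation Guarantee

Fix $D\ge2$ and $s\ge2$, and let $d=s^D$. Intervals are sets of integers, and logarithms are natural. We work on $\mathbb Z^D$ to avoid boundary terms. The patch at position $i$ is $P_i=i+[0,s)^D$, and $Y[i]$ is the restriction of an image $Y$ to $P_i$.

**Model.** A *patch model* $p=(p_i)_{i\in\mathbb Z^D}$ with parameters $(s,C,\sigma)$ assigns to each position the Gaussian mixture

$$p_i=\lambda_i*\mathcal N(0,\sigma^2\mathbf I),$$

where $\lambda_i$ is a distribution on $[0,1]^{P_i}$ with at most $C$ atoms, called *mean patterns*. This is the Gaussian case of the pointwise model in [3], with normalized intensities.

The model is *consistent* if $p_i$ and $p_j$ have the same marginal on $P_i\cap P_j$ for all $i,j$. Gaussian characteristic functions have no zeros, so this is equivalent to the same condition on the $\lambda_i$. The model is *homogeneous* if all $p_i$ are translates of one prior. Homogeneous models satisfy the jigsaw condition of [3] for every nonempty neighborhood.

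**Approximation.** For a distribution $q$ on real-valued images, let $q_i$ be the law of $Y[i]$. Define

$$\operatorname{ov}(q_i,p_i)=1-\mathrm{TV}(q_i,p_i)=\int\min(dq_i,dp_i).$$

The *agreement* attainable for the model is

$$\mathcal A(p)=\sup_q\ \liminf_{N\to\infty}\frac1{N^D}\sum_{i\in[0,N)^D}\operatorname{ov}(q_i,p_i).$$

The supremum is over all image distributions. They need not be stationary, Gaussian mixtures, or of the form signal plus noise.

The pointwise labels of [3] do not change this quantity. Discarding labels cannot decrease agreement, and drawing each label from the model's conditional law given its patch preserves agreement. We therefore omit them.

**Theoretical guarantee.** We first place no limit on the number of components.

**Theorem 1.** *Every consistent patch model satisfies $\mathcal A(p)\ge s^{-(D-1)}$. For every $\varepsilon>0$ there is a consistent homogeneous model, with $C$ large and $\sigma$ small in terms of $D$, $s$ and $\varepsilon$, such that*

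$$\mathcal A(p)\le s^{-(D-1)}+\varepsilon .$$

The first assertion combines the one-axis extension [4,6] with a random offset. The second says that this simple construction is optimal. The worst-case total variation distance is thus $0.8$ for 5-by-5 patches and $0.96$ for 5-by-5-by-5 patches.

The example in Theorem 1 has an enormous number of components. Our main result describes what happens for any given number of components and any noise level. Let $\kappa=d/\sigma^2$, and set

$$K=\min\Big\{s,\ 1+\log C,\ 1+\frac{\kappa}{\log(3+\kappa)}\Big\}.$$

**Theorem 2.** *There are constants $c,c'>0$, depending only on $D$, such that for all $s\ge2$, $C\ge1$ and $\sigma>0$:*

*(a) every consistent model with parameters $(s,C,\sigma)$ satisfies $\mathcal A(p)\ge cK^{-(D-1)}$;*

*(b) some consistent model with these parameters satisfies $\mathcal A(p)\le c'K^{-(D-1)}$.*

Each term of $K$ corresponds to a way of building an image. For the first, we follow the model exactly along disjoint tubes that are one patch wide. For the second, we widen each tube by a rim of thickness about $s/\log C$. On average such a rim has little entropy given the rest of the patch, so a whole bundle of neighboring patches can be served at once. For the third, we fill the rim with constant gray plus noise. Only a small fraction $w$ of the patches is being served, so a likelihood ratio as large as $1/w$ on those patches costs nothing further. This allowance produces the factor $\log(3+\kappa)$.

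Part (b) shows that no other construction improves on the best of these three by more than a constant factor. For example, fix $\sigma$ and let $s$ grow. If $C$ is a fixed positive power of $s$, the worst-case agreement has order $(\log s)^{-(D-1)}$. It falls to order $s^{-(D-1)}$ precisely when $\log C$ is at least of order $s$.

## 3 Multiscale Worst-Case Models

We now describe the models for Theorem 2(b). Roughly, colors near the faces of a patch must add up to a target that depends on the patch's position. Removing a face frees the remaining colors, so the constraints create no inconsistency on overlaps. However, about $k^D$ targets compete for only $O(k)$ colors.

**Model.** Let $k$ be a power of two with $2\le k\le s/2$, and set

$$h=k\Big\lfloor\frac s{2k}\Big\rfloor\in\Big(\frac s4,\frac s2\Big],\qquad Q=2^{2^D+1},\qquad V=4D\,3^Dk .$$

We assume $h^D\ge V$. Partition the positions into *windows* $hn+[0,h)^D$, $n\in\mathbb Z^D$. We describe the window at the origin. Every other window gets a translated copy of the construction, with its own variables and the same targets.

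At level $\ell\in\{0,\dots,\log_2k\}$, write $a=h/2^\ell$ and divide the window into *cells*

$$\prod_{e=1}^D[z_ea,(z_e+1)a),\qquad z\in[0,2^\ell)^D .$$

The cells form a tree with branching number $2^D$. Introduce variables

$$\xi(\ell,\pi,e,t,\pm)\in\mathbb Z/Q,\qquad \pi\in(\mathbb Z/3)^D,\quad 1\le e\le D,\quad t\in[0,2^\ell).$$

There are fewer than $V$ of them. Cell $z$ of level $\ell$ carries the equation

$$\sum_{e=1}^D\Big(\xi(\ell,z\bmod3,e,z_e,-)+\xi(\ell,z\bmod3,e,z_e,+)\Big)=b_{\ell,z},\tag{1}$$

with a target $b_{\ell,z}\in\mathbb Z/Q$ to be chosen.

The *slab* of $\xi(\ell,\pi,e,t,\pm)$ consists of the pixels $x$ with $x_f\in[h,2h)$ for all $f\ne e$ and

$$x_e\in[(t+1)a,(t+2)a)\quad\text{for sign }-,\qquad x_e\in[s+(t-1)a,\,s+ta)\quad\text{for sign }+ .$$

Each variable receives a *display* of $n_0=\lfloor h^D/V\rfloor$ pixels in its slab. We choose the displays to be disjoint across all variables and windows, which Section B shows is possible.

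A patch *sees* a variable if it meets its display. An equation is *active* in a patch if the patch sees all its variables. To sample from $\lambda_i$, draw the variables seen by $P_i$ uniformly among the solutions of the active equations. A pixel in the display of a variable with value $\xi\in\{0,\dots,Q-1\}$ gets intensity $\xi/Q$, and all other pixels get intensity $0$.

**Why several scales are needed.** With a single level, a fraction $1/Q$ of the equations would hold by chance. Raising $Q$ to $k^{D-1}$ would suppress this, but would make the number of components exponential in $k\log k$. In the tree, a position must satisfy one equation at every level. For random targets, the cells that survive form a subcritical branching process. Even after optimizing over the variables, only $O(k)$ of the $k^D$ finest cells survive, while the number of components is $\exp(O(k))$.

**Homogeneous priors.** Position dependence is not essential. A patch can carry a pattern that reveals its position modulo $h$, at a polynomial cost in components.

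**Theorem 3.** *There are constants $c',c''>0$, depending only on $D$, such that if $C\ge s^{D+1}$ and $\kappa\ge c''\log s$, some consistent homogeneous model with parameters $(s,C,\sigma)$ satisfies $\mathcal A(p)\le c'K^{-(D-1)}$.*

Some polynomial lower bound on $C$ is necessary here, by an adaptation of the Morse–Hedlund argument [5].

**Proposition 4.** *Every consistent homogeneous model with $C\le s$ consists of the exact patch marginals of a stationary image distribution.*

## 4 Conclusions

We have determined how closely image distributions can be guaranteed to match consistent isotropic Gaussian patch mixtures in total variation. Patch-level models cannot in general be upgraded to image-level models, even approximately. This remains so for a single prior with polynomially many components at any fixed noise level, once patches are large. A theory that needs whole training images must therefore assume more than consistency and the jigsaw condition.

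Our statements are worst-case, and we have not optimized the constants in Theorems 2 and 3. For homogeneous priors, the sharp rate remains open when $s<C<s^{D+1}$ or $\kappa<c''\log s$. It would also be useful to know the agreement of mixtures fitted to real images, and the corresponding rates for transportation distances.

## Supplementary Material

Below, $c,c_1,c_2$ denote positive constants depending only on $D$.

### A Building Image Distributions

We prove the first assertion of Theorem 1 and Theorem 2(a). For a set $R$ contained in some patch, consistency gives a well-defined marginal $\lambda_R$. Its Shannon entropy $H(R)$ is at most $\log C$. For $R'\subseteq R$, write $H(R\mid R')=H(R)-H(R')$.

**Tubes.** Let $S\subset\mathbb Z^{D-1}$ lie in a cube of side $s$. There is a random pattern on $S\times\mathbb Z$ whose restriction to every $S\times[t,t+s)$ has the law prescribed by $\lambda$. To obtain it, sample $S\times[0,s)$ and extend in both directions, drawing each new slice from its conditional law given the adjacent $s-1$ slices. Consistency shows inductively that every window has the correct law. This is the Markov extension [4,6].

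Partition $\mathbb Z^{D-1}$ into cubes of side $s$ at a uniformly random offset. Fill the corresponding tubes independently and add white noise. Each patch lies in a single tube with probability $s^{-(D-1)}$, so $q_i\ge s^{-(D-1)}p_i$ as measures. Hence

$$\mathcal A(p)\ge s^{-(D-1)}.\tag{2}$$

**Bundles.** Let $1\le r\le s/2$. For $u\in\mathbb Z^{D-1}$, the positions in $(ru+[0,r)^{D-1})\times\mathbb Z$ form a *bundle*. All its patches lie in the tube

$$T_u=(ru+[0,s+r)^{D-1})\times\mathbb Z,$$

and their cross-sections contain $S_u=ru+[r,s)^{D-1}$. We call $S_u\times\mathbb Z$ the *core*.

Suppose that we have a random pattern on each $T_u$. Let $g_i$ be the law of patch $i$ in the tube of its own bundle, after adding noise. Tubes whose indices are congruent modulo $n=\lceil s/r\rceil+1\le2s/r$ are disjoint. Choose a congruence class uniformly, fill its tubes independently, put zero elsewhere, and add noise. The resulting image distribution satisfies

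$$q_i\ge w\,g_i,\qquad w=n^{-(D-1)}\ge\Big(\frac r{2s}\Big)^{D-1}.\tag{3}$$

In both constructions below, the core carries the Markov extension $X$.

**The bound in terms of $C$.** Cover $T_u$ by the *blocks*

$$B=\big(r(u+v)+[0,s)^{D-1}\big)\times[t,t+s),\qquad v\in\{0,1\}^{D-1},\quad t\in s\mathbb Z .$$

Each block is a patch whose cross-section contains $S_u$. For each block, draw $Z_B$ from $\lambda_B$ conditioned to equal $X$ on the core. Then $Z_B$ has law $\lambda_B$. Fill each pixel outside the core from one predetermined block containing it.

Fix a position $i$ in the bundle. For comparison, draw $Z_i$ from $\lambda_i$ conditioned to equal $X$ on the core, so that $Z_i$ has law $\lambda_i$. At most $2^D$ blocks meet $P_i$. For such a block, let $J$ be the range of the last coordinate in $B\cap P_i$. Let $B_J$ be the part of $B$ with last coordinate in $J$, and let $S_J=S_u\times J$. Then

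$$S_J\subseteq B\cap P_i\subseteq B_J .$$

Predict the pattern on $B\cap P_i$ by its most likely value given $X$ on $S_J$. Every discrete distribution $\rho$ satisfies $1-\max\rho\le-\log\max\rho\le H(\rho)$. Hence each of $Z_B$ and $Z_i$ differs from this prediction with probability at most $H(B\cap P_i\mid S_J)\le H(B_J\mid S_J)$. If none of these errors occurs, the filled pattern on $P_i$ equals $Z_i$. Adding the same noise to both gives

$$\mathrm{TV}(g_i,p_i)\le2\sum_{B:\,B\cap P_i\ne\emptyset}H(B_J\mid S_J).\tag{4}$$

The right side depends on $i$ only through $u$ and $i_D$. Fix $i_D$, $t$ and $v$, and let $u$ vary. We pass from $B_J$ to $S_J$ by removing $r$ end layers in each of the first $D-1$ directions in turn. Thus $H(B_J\mid S_J)$ is a sum of $D-1$ terms of the form

$$G(u)=H\big(R+(ru,0)\ \big|\ R'+(ru,0)\big).$$

Here $R$ is a fixed box of length $s$ in some direction $e<D$, and $R'$ is $R$ without $r$ layers at one end in that direction.

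Let $m=\lfloor s/r\rfloor$. We claim that any $m$ values of $G$ at consecutive $u_e$, with the other coordinates fixed, sum to at most $\log C$. By symmetry, suppose that the removed layers are at the top. Let $R_0$ be the highest of the $m$ translates of $R$. The $m$ removed slabs are disjoint subsets of $R_0$. Each term is the entropy of one slab given the $s-r$ layers below it. Conditioning only on the part of $R_0$ below that slab can only increase the entropy. The chain rule now bounds the sum by $H(R_0)\le\log C$, proving the claim.

Since $m\ge s/(2r)$, the average of (4) over $[0,N)^D$ is at most

$$\frac{2^{D+1}(D-1)\log C}{m}+o(1)\le 2^{D+2}D\,\frac rs\log C+o(1).$$

Take $r=\lfloor s/(2^{D+3}D(1+\log C))\rfloor$. If $r\ge1$, this average is at most $1/2+o(1)$. By (3), $\operatorname{ov}(q_i,p_i)\ge w\operatorname{ov}(g_i,p_i)$, so

$$\mathcal A(p)\ge w/2\ge c(1+\log C)^{-(D-1)}.$$

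If $r=0$, the same final bound follows from (2).

**The bound in terms of $\kappa$.** Let $k_0=1+\kappa/\log(3+\kappa)$ and $r=\lfloor s/(2k_0)\rfloor$. We show that $\mathcal A(p)\ge ck_0^{-(D-1)}$. If $r=0$, this follows from (2). Otherwise, give every pixel outside the core the value $1/2$.

A patch in the bundle has at most $(D-1)rs^{D-1}$ such pixels. The mixture $g_i$ arises from $p_i$ by changing each mean by at most $1/2$ on these pixels. Joint convexity of relative entropy gives

$$\mathrm{KL}(g_i\|p_i)\le\frac{(D-1)rs^{D-1}}{8\sigma^2}\le\tau:=\frac{D-1}{16}\log(3+\kappa).$$

Under $g_i$, the negative part of $\log(g_i/p_i)$ has expectation at most $\int(p_i-g_i)_+\le1$. Its positive part therefore has expectation at most $\tau+1$. By Markov's inequality, $p_i\ge\exp(-2\tau-2)\,g_i$ on a set of $g_i$-probability at least $1/2$. With (3), this gives

$$\operatorname{ov}(q_i,p_i)\ge\tfrac12\min\{w,\exp(-2\tau-2)\}\ge ck_0^{-(D-1)},$$

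because $w\ge(8k_0)^{-(D-1)}$ and $(3+\kappa)^{1/8}=O(k_0)$. The three bounds together prove Theorem 2(a). ∎

### B Proof of Theorem 2(b)

All our upper bounds on agreement use tests. Suppose that position $i$ *passes* or *fails* according to $Y[i]$, and fails with probability at most $\eta$ under $p_i$. Then $\operatorname{ov}(q_i,p_i)\le q_i(\text{pass})+\eta$. Suppose also that in every image, at most a fraction $\delta$ of the positions pass in each cube of a fixed tiling by equal cubes. Averaging gives

$$\mathcal A(p)\le\delta+\eta .\tag{5}$$

We now analyze the model of Section 3.

**The displays exist.** Reduce the slabs of one window modulo $h$. A slab of level $\ell$ maps injectively onto $2^{-\ell}h^D$ points of the torus $(\mathbb Z/h)^D$. For fixed $\ell,\pi,e$ and sign, the slabs partition the torus as $t$ varies. Spread a demand of $n_0$ for each variable evenly over its slab. The total load on a point is

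$$\sum_\ell 2D\,3^D\,\frac{n_02^\ell}{h^D}\le\frac{Vn_0}{h^D}\le1 .$$

The slabs of any $m$ variables therefore cover at least $mn_0$ points. Hall's marriage theorem, applied to $n_0$ copies of each variable, gives disjoint displays on the torus. Lift them to their slabs and translate by $h\mathbb Z^D$.

**The model is consistent.** If $P_i$ meets all slabs of equation (1), then

$$(z_e-1)a<i_e<(z_e+2)a\qquad\text{for every }e .$$

Two distinct equations that share a variable have the same window, level and value of $z\bmod3$. Their indices differ by at least $3$ in some coordinate, so they cannot both be active in one patch.

The active equations of a patch thus involve disjoint sets of variables. Omitting any variable from one equation leaves its other variables independent and uniform. Consequently, the marginal on any set $U$ of seen variables is uniform subject to exactly those equations whose variables all lie in $U$. Take $U$ to be the set of variables whose displays meet $P_i\cap P_j$. The description is the same for $\lambda_i$ and $\lambda_j$, which proves consistency.

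**The number of components.** The slabs of the window at the origin lie in $[0,s+h)^D$. Since $s<4h$, a patch sees variables from at most $9^D$ windows. Each $\lambda_i$ therefore has at most $Q^{9^DV}$ atoms.

**The targets.** Given values of a window's variables, call a cell *alive* if its equation and those of all its ancestors hold. We claim that the targets can be chosen so that, for every assignment, at most $(2^D+1)V$ cells are alive.

Choose the targets independently and uniformly, and let $M=(2^D+1)V+1$. If at least $M$ cells are alive, then some subtree with exactly $M$ nodes, containing the root, has all its equations satisfied. There are at most $2^{2^DM}$ such subtrees, since one can list for each node, in breadth-first order, which children are present. For a fixed assignment and subtree, all equations hold with probability $Q^{-M}$. The union bound over assignments and subtrees is

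$$Q^V\,2^{2^DM}\,Q^{-M}=\tfrac12<1,$$

which proves the claim. Fix such targets.

**The test.** Given an image, decode each variable by averaging over its display, multiplying by $Q$, and rounding to the nearest integer modulo $Q$. Position $i$ passes if the finest cell containing it is alive for the decoded values.

If $i$ lies in a cell, then $P_i$ contains every slab of that cell's equation, because $s\ge2h\ge2a$. So the test depends only on $Y[i]$, and all equations that it checks are active in $P_i$. It uses $2D(1+\log_2k)\le2Dk$ variables. Under $p_i$, each is decoded incorrectly with probability at most $2\exp(-n_0/(8Q^2\sigma^2))$. Since $n_0\ge d/(2\cdot4^DV)$, the test fails with probability at most

$$\eta=4Dk\exp\Big(-\frac{\kappa}{c_1k}\Big).\tag{6}$$

In any image, the decoded values form a single assignment for each window. At most $(2^D+1)V$ of the window's $k^D$ finest cells are alive. Hence the passing fraction is at most

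$$\delta=c_2k^{-(D-1)}.\tag{7}$$

**The parameters.** Let $\epsilon_0>0$ be sufficiently small in terms of $D$. If $\epsilon_0K<2$, the claimed bound follows from $\mathcal A\le1$ applied to a constant model. Otherwise, let $k$ be the largest power of two not exceeding $\epsilon_0K$.

Then $2\le k\le s/2$ and $h>s/4\ge1/(2\epsilon_0)$, so $h^D\ge hk\ge V$. Since $K\ge2$, we also have

$$k\le2\epsilon_0\log C,\qquad k\le\frac{2\epsilon_0\kappa}{\log(3+\kappa)} .$$

The first inequality gives

$$Q^{9^DV}\le C^{1/(D+1)},\tag{8}$$

so the model has at most $C$ components. The second gives $k\le\kappa$ and $\kappa/k\ge(\log k)/(2\epsilon_0)$. Therefore $\eta\le4Dk^{-(D-1)}$ in (6), and this remains true with noise level $3\sigma$. As $k>\epsilon_0K/2$, inequalities (5) and (7) finish the proof. ∎

### C Proof of Theorem 3

We may again assume $\epsilon_0K\ge2$, and we keep the construction and parameters of Section B.

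**A position marker.** There is an $h$-periodic image $\beta$ with values in $\{0,1\}$ such that any two translates by distinct offsets modulo $h$ differ on at least $h^D/12$ pixels of each period.

To see this, fix a nonzero shift $v$ of the torus. Its cycles have length at least two, so there are at least $h^D/3$ disjoint pairs $\{x,x+v\}$. For independent fair bits, Hoeffding's inequality shows that fewer than a quarter of these pairs disagree with probability at most $\exp(-h^D/24)$. A union bound over $v$ succeeds because $h>1/(2\epsilon_0)$ is large.

**The prior.** Replace each mean pattern $X$ of Section 3 by $(2\beta+X)/3$. This gives a consistent $h$-periodic model $p'$ with mean intensities in $[0,1]$. Define $\nu_i$ by choosing $\theta$ uniformly in $[0,h)^D$, sampling from $p'_{i+\theta}$, and translating the sample back to $P_i$.

The model $\nu$ is an average of consistent models, so it is consistent. It is homogeneous by periodicity. By (8) and $C\ge s^{D+1}$, its number of components is at most $s^DC^{1/(D+1)}\le C$.

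**The test.** Position $i$ passes if some $\theta\in[0,h)^D$ satisfies both of the following conditions.

1. On every cube of side $h$ inside $P_i$, the translate $\beta(\cdot+\theta)$ is strictly closer to $Y$ in Euclidean distance than any other translate of $\beta$.
2. Position $i+\theta$ passes the test of Section B in the image $Y_\theta(x)=3Y(x-\theta)-2\beta(x)$.

Both conditions depend only on $Y[i]$. Under $\nu_i$, consider the true offset $\theta$. Condition 2 is the earlier test at noise level $3\sigma$, so it fails with probability at most $4Dk^{-(D-1)}$.

For condition 1, fix a cube and a competing translate, and let $\Delta$ be the set of pixels in the cube where the two translates differ. The true translate is closer exactly when

$$\sum_{x\in\Delta}\big(2\beta(x+\theta)-1\big)\big(Y(x)-\tfrac12\big)>0 .$$

Given the mean pattern, this sum is Gaussian with mean at least $|\Delta|/6$ and variance $|\Delta|\sigma^2$. It is nonpositive with probability at most $\exp(-|\Delta|/(72\sigma^2))$. Using $|\Delta|\ge h^D/12$ and summing over cubes and competitors, condition 1 fails with probability at most

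$$s^{2D}\exp\Big(-\frac{\kappa}{864\cdot4^D}\Big).$$

This is at most $s^{-D}\le k^{-(D-1)}$ when $\kappa\ge c''\log s$ with $c''$ large enough.

Finally, fix any image and any window. The patches at positions in this window contain a common cube of side $h$. By condition 1, all passing positions have the same offset $\theta$. Their translates by $\theta$ pass the earlier test in the single image $Y_\theta$ and lie in at most $2^D$ windows. By (7), the passing fraction is at most $2^Dc_2k^{-(D-1)}$. Inequality (5) completes the proof. ∎

### D The Example in Theorem 1

Let $m=s^{D-1}$, fix $L\ge s$, and take a finite field $\mathbb F$ with $|\mathbb F|>L^D2^{L^D}$. Let $\Gamma$ be an $m\times d$ Vandermonde matrix with distinct nodes in $\mathbb F$, so that any $m$ columns are independent. Index its columns by the pixels of a patch.

**The targets.** Choose independent uniform vectors $b_\phi\in\mathbb F^m$ for $\phi\in(\mathbb Z/L)^D$. For a set of positions $S\subseteq[0,L-s]^D$, let $U(S)=\bigcup_{i\in S}P_i$. For $\theta\in(\mathbb Z/L)^D$, consider the system

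$$\Gamma\xi[i]=b_{i+\theta}\quad(i\in S),\qquad \xi\in\mathbb F^{U(S)}.\tag{9}$$

Its right sides are independent, so it is solvable with probability at most $|\mathbb F|^{|U(S)|-m|S|}$. There are at most $L^D2^{L^D}$ pairs $(S,\theta)$. By a union bound, we can fix the targets so that every solvable system (9) satisfies

$$m|S|\le|U(S)|.\tag{10}$$

**The prior.** Represent the symbols in $(\mathbb Z/L)^D\times\mathbb F$ by distinct intensities in $[0,1]$. To sample from $\lambda_i$, choose $\theta$ uniformly, and then choose $\xi$ uniformly among the solutions of $\Gamma\xi[i]=b_{i+\theta}$. Give pixel $x$ the symbol $(x+\theta\bmod L,\ \xi(x))$.

This model is homogeneous. If $j\ne i$, then $P_i\setminus P_j$ has at least $m$ pixels, and the corresponding columns of $\Gamma$ span $\mathbb F^m$. Given $\theta$, the restriction of $\xi$ to $P_i\cap P_j$ is therefore uniform. Hence the model is consistent.

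**The test.** Round every pixel to the nearest symbol. Position $i$ passes if the rounded patch is an atom of $\lambda_i$. The failure probability $\eta$ under $p_i$ tends to zero as $\sigma\to0$.

In any image, group the passing positions in $[0,L-s]^D$ into sets $S_\theta$ according to their offset. A single rounded pixel determines the offset, so the sets $U(S_\theta)$ are disjoint subsets of $[0,L)^D$. Each $S_\theta$ gives a solvable system (9). By (10),

$$m\sum_\theta|S_\theta|\le L^D .$$

At most $DsL^{D-1}$ positions of $[0,L)^D$ lie outside $[0,L-s]^D$. The same count applies to every translate of this cube by $L\mathbb Z^D$. By (5),

$$\mathcal A(p)\le\frac1m+\frac{Ds}L+\eta .$$

Choose $L$ large and then $\sigma$ small. ∎

### E Proof of Proposition 4

Let $n(a)$ be the number of atoms of $\lambda$ on a cube of side $a$, with $n(0)=1$. By homogeneity and consistency, it does not depend on the cube's location. It is nondecreasing and $n(s)\le s$, so $n(a+1)=n(a)$ for some $0\le a<s$. If $a=0$, the mean pattern is constant and there is nothing to prove.

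Otherwise, restriction from a cube of side $a+1$ to any subcube of side $a$ is a bijection of supports. Let $\Omega$ be the support on $[0,a)^D$. Extend $\omega\in\Omega$ uniquely to $[0,a+1)^D$, and let $T_e\omega$ be its pattern on the subcube shifted one step in direction $e$. Each $T_e$ is a measure-preserving permutation of $\Omega$.

By homogeneity and consistency, $T_e$ relates the patterns on any two cubes of side $a$ in a patch that differ by that step. Taking two steps in distinct directions inside $[0,a+1)^D$ shows that the $T_e$ commute. For $x\in\mathbb Z^D$, put $T^x=\prod_eT_e^{x_e}$. Draw $\omega$ from $\lambda_{[0,a)^D}$ and define

$$X(x)=(T^x\omega)(0).$$

This field is stationary. Since $\omega$ and $T_e\omega$ agree on the overlap of their cubes, the pattern of $X$ on $v+[0,a)^D$ is $T^v\omega$. A sample from $\lambda_0$ obeys the same rule on all cubes of side $a$ in $P_0$, and these cubes cover $P_0$. Thus $X[0]$ has law $\lambda_0$. Adding white noise gives the required image distribution. ∎

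## References

1. S. Abramsky, R. S. Barbosa, S. Mansfield. Contextual fraction as a measure of contextuality. *Physical Review Letters* 119, 2017. arXiv:1705.07918.
2. J.-R. Chazottes, J.-M. Gambaudo, M. Hochman, E. Ugalde. On the finite-dimensional marginals of shift-invariant measures. *Ergodic Theory and Dynamical Systems* 32, 2012. arXiv:1011.2442.
3. G. H. Chen, D. Shah, P. Golland. A latent source model for patch-based image segmentation. *MICCAI*, 2015. arXiv:1510.01648.
4. S. Goldstein, T. Kuna, J. L. Lebowitz, E. R. Speer. Translation invariant extensions of finite volume measures. *Journal of Statistical Physics* 166, 2017. arXiv:1508.04448.
5. M. Morse, G. A. Hedlund. Symbolic dynamics. *American Journal of Mathematics* 60, 1938.
6. M. Pivato. Building a stationary stochastic process from a finite-dimensional marginal. *Canadian Journal of Mathematics* 53, 2001. arXiv:math/0108081.
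7. W. Rudin. The extension problem for positive-definite functions. *Illinois Journal of Mathematics* 7, 1963.
8. G. Schoenebeck. Linear level Lasserre lower bounds for certain k-CSPs. *FOCS*, 2008.
9. N. N. Vorob'ev. Consistent families of measures and their extensions. *Theory of Probability and Its Applications* 7, 1962.
10. Z. Wang, M. Navascués. Two-dimensional translation-invariant probability distributions: approximations, characterizations and no-go theorems. *Proceedings of the Royal Society A* 474, 2018. arXiv:1703.05640.
11. D. Zoran, Y. Weiss. From learning models of natural image patches to whole image restoration. *ICCV*, 2011.
12. D. Zoran, Y. Weiss. Natural images, Gaussian mixtures and dead leaves. *NIPS*, 2012.
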